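# The Price of Polynomial Time for Best Policy Identification in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of the optimal policy of a discounted Markov Decision Process (MDP) from a generative model. Al Marjani and Proutiere showed that this takes at least about $T^*(\phi)\log(1/\delta)$ samples, where $T^*(\phi)$ is the value of a non-convex program, and suggested that the problem has a trade-off between samples and computation. We determine the price of polynomial time up to a logarithmic factor. Let $H=1/(1-\gamma)$. We give a polynomial-time algorithm that is within a factor $O(H\log H)$ of the lower bound on every MDP, whatever the numbers of states and actions and the gaps. Under the randomized Exponential Time Hypothesis, for every fixed discount factor, every polynomial-time algorithm loses a factor $\Omega(H)$. Without computational limits, a factor $1+\varepsilon$ is attainable. All three statements concern guarantees that take effect once $\log(1/\delta)$ is polynomially large.

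## 1 INTRODUCTION

The number of samples needed to learn an optimal policy varies enormously from one MDP to another. For bandits this dependence is settled: Garivier and Kaufmann (2016) give an instance-specific lower bound and an efficient algorithm that matches it. Al Marjani and Proutiere (2021) asked whether the same can be done for discounted MDPs with a generative model. They derived the corresponding characteristic time $T^*(\phi)$ and found that the program defining it is not convex. Their algorithm, KLB-TS, therefore follows an explicit upper bound $U(\phi)$. They left open whether efficient algorithms must pay in samples, and how much.

The ratio $U/T^*$ is unbounded even for a fixed discount factor. With one state and two actions paying $1$ and $1-\Delta$, we have $U\ge\Delta^{-2}$ and $T^*=O(\Delta^{-1})$. We ask for the best ratio that any polynomial-time algorithm can guarantee. The limit $\delta\to0$ on a fixed MDP cannot answer this, because exhaustive search eventually costs less than reading the samples. We therefore require the guarantee to hold as soon as $\log(1/\delta)$ exceeds a polynomial in the size of the problem.

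The answer is one factor of the horizon $H=1/(1-\gamma)$.

1. Under the randomized Exponential Time Hypothesis, every efficient algorithm uses $\Omega(H)\,T^*\log(1/\delta)$ samples on some MDP. This holds separately for each fixed $\gamma$.

2. For every MDP, we compute in polynomial time a sample allocation that satisfies all constraints of the non-convex program and costs $O(H\log H)\,T^*$. The main step is to let probability mass disappear, which makes the costs convex, and then to imitate the lost mass exactly with self-loops.

3. We turn any allocation solver into a learning algorithm with nearly the same ratio. This gives an efficient algorithm with ratio $O(H\log H)$ and an inefficient one with ratio $1+\varepsilon$. The loss in item 1 is thus due to computation alone.

## 2 RELATED WORK

Minimax rates with a generative model go back to Azar et al. (2013). Zanette et al. (2019) give a bound that depends on gaps and variances. The approach of replacing $T^*$ by a tractable upper bound has been carried over to trajectories (Al Marjani et al., 2021), linear MDPs (Taupin et al., 2023) and model-free exploration (Russo and Proutiere, 2023). To our knowledge, none of these bounds comes with a ratio to the characteristic time that depends only on the horizon. In episodic MDPs, PEDEL (Wagenmaker and Jamieson, 2022) approaches the lower bound of Al-Marjani et al. (2023) under additional conditions, but it enumerates policies.

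Two recent algorithms are asymptotically optimal. Kone and Jamieson (2026) treat episodic MDPs with Gaussian rewards, and Ariu et al. (2026) test the value of a given policy under static sampling. These guarantees are limits on a fixed MDP, in different settings, and do not conflict with our lower bound. Boone and Maillard (2025) show that checking the constraints of their regret lower bound is hard when the model class is part of the input. Our hardness result concerns the unstructured class and applies to all efficient learners.

We borrow several ideas. Relaxing stochastic kernels to sub-stochastic ones, so as to obtain a geometric program, is used for parametric MDPs by Cubuktepe et al. (2017). Bounding a value by its tangent in the log-probabilities is the idea behind the bound of Dayan and Hinton (1997). Our variance estimates follow Azar et al. (2013). The hardness proof uses birthday repetition (Aaronson et al., 2014), analysed by entropy as in Braverman et al. (2017). It also uses the blowing-up method of Ahlswede et al. (1976) and the entropic form of Turán's theorem (see Chao and Yu, 2024).

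## 3 PRELIMINARIES AND NOTATION

### 3.1 Discounted MDPs

There are $S$ states, forming a set $\mathcal S$, and each state $s$ has its own finite action set $\mathcal A_s$. Let $\mathcal X$ be the set of (state, action) pairs. The discount factor is a rational $\gamma\in[1/2,1)$. Rewards lie in a known finite set $\mathcal R\subset[0,1]$ of rationals containing $0$ and $1$. Appendix C.3 extends the algorithm to arbitrary reward distributions on $[0,1]$.

Sampling a pair $x$ returns an *outcome* $(r,y)$, a reward and a next state, with law $\phi_x$. In an *MDP* the two are independent. We say *model* when they may be dependent.

Let $\Phi$ be the set of MDPs with a unique optimal policy. Given $\phi\in\Phi$, we call this policy $\pi$ and identify each state $y$ with the pair $(y,\pi(y))$. The letter $z=(s,a)$ always denotes a sub-optimal pair, and we assume that one exists. Its gap is $\Delta_z$, and $\Delta_{\min}=\min_z\Delta_z$. The policy $\pi_z$ plays $a$ at $s$ and follows $\pi$ elsewhere.

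For a model $\psi$, let $\mathrm{Adv}_\psi(z)=Q^\pi_\psi(z)-V^\pi_\psi(s)$ and $G^{\pi'}_\psi=(I-\gamma P^{\pi'}_\psi)^{-1}$. The performance difference identity gives
$$V^{\pi_z}_\psi(s)-V^\pi_\psi(s)=G^{\pi_z}_\psi(s,s)\,\mathrm{Adv}_\psi(z).\tag{1}$$
We call $\psi$ an *alternative* if $\pi$ is not optimal in it. This is equivalent to $\mathrm{Adv}_\psi(z)>0$ for some $z$ (Al Marjani and Proutiere, 2021, Lemma 2).

### 3.2 Best-policy identification

An algorithm samples pairs adaptively, stops after $\tau$ samples and returns a policy. It is *$\delta$-PC* if, on every $\phi\in\Phi$, it stops almost surely and errs with probability at most $\delta$.

Let $k_x(\psi)=\mathrm{KL}(\phi_x\|\psi_x)$. An allocation $n\in\mathbb R_+^{\mathcal X}$, of size $|n|=\sum_xn_x$, is *safe* if $n\cdot k(\psi)\ge1$ for every alternative MDP $\psi$. The characteristic time is
$$T^*(\phi)=\inf\{|n|: n\text{ is safe}\}.$$
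Every $\delta$-PC algorithm has $\mathbb E_\phi[\tau]\ge T^*(\phi)\,\mathrm{kl}(\delta,1-\delta)$ (Al Marjani and Proutiere, 2021, Proposition 1).

Put $N=|\mathcal X|+|\mathcal R|+H$. Polynomials below may also depend on the bit length of $\gamma$ and $\mathcal R$.

**Definition 1.** An algorithm is *$\alpha$-competitive* if it is $\delta$-PC for every $\delta$ and, for some polynomial $\mathsf P$ and all $\phi\in\Phi$,
$$\mathbb E_\phi[\tau]\le\alpha\,T^*(\phi)\log(1/\delta)\qquad\text{whenever}\qquad\log(1/\delta)\ge\mathsf P(N,1/\Delta_{\min}).$$
It is *efficient* if its first $t$ rounds take time polynomial in $t$, $N$ and $\log(1/\delta)$.

The randomized Exponential Time Hypothesis (rETH) states that no bounded-error algorithm decides 3SAT on $m$ clauses in time $2^{o(m)}$ (see Impagliazzo et al., 2001).

**Theorem 1.** *There are universal constants $c,C>0$ such that:*

*(i) For every $\varepsilon>0$, there is a $(1+\varepsilon)$-competitive algorithm.*

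*(ii) There is an efficient $(CH\log H)$-competitive algorithm.*

*(iii) Under rETH, for every fixed $\gamma$, no efficient algorithm is $cH$-competitive, even if its polynomials may depend on $\gamma$.*

### 3.3 Additional notation

The letter $C$ denotes universal constants whose value may change. Products of vectors are entrywise. We write $V=V^\pi_\phi$ and $G=G^\pi_\phi$. The symbol $W=H-V$, with any indices, denotes the value for the costs $1-r$. The symbols $\mathbb E_x$, $\mathrm{Var}_x$ and $P_x$ refer to $\phi_x$. Let
$$f(r,y)=r+\gamma V(y),\qquad w=H-f,\qquad\sigma_x^2=\mathrm{Var}_xf,$$
$$R=1+\max V-\min V,\qquad B=R+\min(\min V,\min W).$$

Suppose $\mathrm{KL}(p\|q)\le k$. Then $\sum(\sqrt q-\sqrt p)^2\le k$. Writing $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and using Cauchy–Schwarz gives
$$|\mathbb E_qg-\mathbb E_pg|\le2\sqrt{k\,\mathrm{Var}_pg}+k(\max g-\min g),\tag{2}$$
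$$\mathbb E_qg\ge\mathbb E_pg-2\sqrt{k\,\mathbb E_pg^2}\qquad\text{if }g\ge0.\tag{3}$$
Moving every reward and transition law by $\zeta$ in total variation moves each advantage by at most $4H^2\zeta$. By Pinsker's inequality, it follows that
$$T^*(\phi)\le16|\mathcal X|H^4/\Delta_{\min}^2.\tag{4}$$

## 4 SAMPLE COMPLEXITY LOWER BOUND FOR EFFICIENT ALGORITHMS

This section describes the proof of Theorem 1(iii). The details are in Appendix A.

### 4.1 From algorithms to allocations

Running a learner on a known MDP reveals a safe allocation.

**Lemma 1.** *Fix $\gamma$, and suppose an efficient $\alpha$-competitive algorithm exists, with $\alpha\ge1$. Then there is a randomized procedure that takes a rational $\phi\in\Phi$, a number $\bar T\ge1$ and an error level $\eta$, and runs in time polynomial in the bit size of $\phi$, $1/\Delta_{\min}$, $\bar T$ and $1/\eta$. With probability at least $1-\eta$, it either returns a safe allocation of size at most $20\alpha\bar T$, or correctly reports that $T^*(\phi)>\bar T$.*

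### 4.2 The hard MDPs

Take finite sets $I$ of *leaves* and $J$ of *relays*, a kernel $K(j|i)$ from $I$ to $J$, an integer $A\ge1$ and a number $\rho\in(0,1/H]$. Put
$$\mu(i,j)=\frac{K(j|i)}{2|I|},\qquad p(j)=\sum_i\mu(i,j)+\frac1{2|J|}.$$
The states are a root $s$, the relays, the leaves, a goal $\top$ and a trap $\bot$. Only the root has several actions.

- The root has one action with reward $1$ and $A$ *challengers* with reward $1-H\rho$. All of them lead to a relay drawn from $p$.
- Relay $j$ pays $1$. It leads to leaf $i$ with probability $\mu(i,j)/p(j)$, and otherwise to $\top$.
- The leaves and $\top$ are absorbing and pay $1$. The trap is absorbing and pays $0$.

A leaf that leaks into the trap with probability $1/H$ loses a constant fraction of its value, and it takes about $H$ samples to notice. Such leaks affect all root actions equally. They matter only if some challenger can avoid the leaking leaves by changing its law on a small set of relays. The next two lemmas make this precise.

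**Lemma 2.** *Suppose that for every $U\subset J$ with $p(U)\le AH^2\rho$, at most $\rho|I|/10$ leaves have $K(U|i)>1/(10H)$. Then $T^*\le2000/\rho$.*

**Lemma 3.** *Suppose that $b=50\rho|I|$ is an integer and that $U\subset J$ has $p(U)\le A\rho/H$. Let $n$ be safe, with $|n|\le H/(400\rho)$. Then fewer than $b$ leaves have both $K(U|i)=1$ and $n_i\le2|n|/|I|$.*

So an algorithm with ratio well below $H$ must locate such a set of leaves whenever it stops early. We take the leaves and relays to be the cliques of sizes $2\ell$ and $\ell$ in a graph. Repeatedly discarding the lightly sampled leaves then decides whether the graph has a large clique.

## 5 APPROXIMATING THE CHARACTERISTIC TIME

**Theorem 2.** *Given a rational $\phi\in\Phi$, one can compute, in time polynomial in its bit size, a safe allocation of size at most $CH\log H\cdot T^*(\phi)$.*

All proofs for this section are in Appendix B.

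### 5.1 Tilts and self-loops

A *tilt* is a family of real functions $\lambda_x$ on the supports of the laws $\phi_x$, with $\mathbb E_xe^{\lambda_x}\le1$. Tilts form a convex set, on which $k_x(\lambda)=-\mathbb E_x\lambda_x$ is linear and nonnegative. For a deterministic policy $\pi'$, define $W^{\pi'}_\lambda$ by
$$W^{\pi'}_\lambda(y)=\mathbb E_x\big[e^{\lambda_x(r,y')}\big(1-r+\gamma W^{\pi'}_\lambda(y')\big)\big],\qquad x=(y,\pi'(y)).$$
The missing mass incurs no further cost. Expanding over paths writes $W^{\pi'}_\lambda(y)$ as a nonnegative combination of exponentials of linear forms in $\lambda$, so it is convex. In particular it lies above its tangent at $0$:
$$W^\pi_\lambda(s)\ge\Lambda_s(\lambda):=W(s)+\sum_{x\in\mathcal S}G_{sx}\,\mathbb E_x[w\lambda_x].\tag{5}$$

**Lemma 4.** *For every tilt $\lambda$ there is a model $\psi$ such that $k(\psi)\le Hk(\lambda)$ and $W^{\pi'}_\psi=W^{\pi'}_\lambda$ for all deterministic policies $\pi'$.*

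### 5.2 Three convex programs

Define vectors $\omega^s$, supported on $\mathcal S$, by
$$\omega^s\cdot k=\big[G\big(Rk+\sigma^2\,Gk/B\big)\big](s).$$
For $z=(s,a)$, let $d^z$ equal $1$ at $z$, equal $\gamma P_zG-G_{s\cdot}$ on $\mathcal S$, and vanish elsewhere. Put
$$\beta_z=1/G^{\pi_z}_\phi(s,s),\qquad h^z_x=B|d^z_x|+\beta_z\omega^s_x.$$
Given vectors $b^s\ge0$, consider the following condition on $n$:
$$F_z(\lambda):=W^{\pi_z}_\lambda(s)-\Lambda_s(\lambda)-b^s\cdot k(\lambda)\ge0\quad\text{for all }z\text{ and all tilts with }n\cdot k(\lambda)\le1.\tag{6}$$
Each $F_z$ is convex, so checking (6) is a convex minimization.

All three programs require $n_x\ge1/|\mathcal X|$ for every pair. Their other constraints are as follows.

- **(P1)** Condition (6) holds with $b^s=HG_{s\cdot}$.
- **(P2)** This program is used only if $\min W<R$. Every state has $n_x\ge10^6H$, and (6) holds with $b^s=26\,\omega^s$.
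- **(P3)** Every state has $n_x\ge10^6H$, and for every $z$,
$$n\ge200\,h^z/\Delta_z,\qquad\sum_x(d^z_x)^2\sigma_x^2/n_x\le\Delta_z^2/9.$$

**Proposition 1.** *An allocation that is feasible for one of these programs is safe.*

**Proposition 2.** *Let $0<\eta_0\le1/(3000\,T^*\log(4H))$. One of the programs has a feasible point $n^\circ$ with $|n^\circ|\le CH\log H\cdot T^*$. If that program is (P1) or (P2), then $n^\circ$ satisfies (6) with $F_z>\eta_0$.*

The programs correspond to three regimes. When $S$ is much larger than $T^*\log H$, some state is barely sampled. An alternative can give it an extreme value and use it to close the slack in (P1). Otherwise we can afford order $H$ samples at every state, which keeps all values near their true range. We then use (P2) when the values are close to $H$, and (P3) when they are not.

## 6 ALGORITHM

The algorithm takes $\delta$, a parameter $\varepsilon\in(0,1]$ and a *solver*. A solver maps a rational MDP in $\Phi$ to a safe allocation. It has ratio $\alpha$ if this allocation always has size at most $\alpha T^*$.

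Empirical MDPs estimate the reward and transition laws separately. The distance $\|\cdot\|_\infty$ between two MDPs is the largest difference between corresponding reward or transition probabilities. With $C_0$ a large universal constant, put
$$t_0=\Big\lceil\max\Big(\sqrt{1+\log(1/\delta)},\ (C_0N^2/\varepsilon)^{16}\Big)\Big\rceil.$$

**Algorithm 1.** For $j=0,1,\dots$, set $t=t_j=2^jt_0$ and run the following phase with fresh samples.

1. Sample each pair $t$ times, and form the empirical MDP $\hat\phi$.
2. If $\hat\phi\notin\Phi$, end the phase. Otherwise apply the solver to $\hat\phi$ to get $n$. If $|n|>t^{1/16}$, end the phase.
3. **Sampling rule.** Draw $n'_x=\lceil(1+\varepsilon)t^2n_x\rceil+t$ new samples of each pair $x$, and form their empirical MDP $\tilde\phi$.
4. **Stopping rule.** If $\|\tilde\phi-\hat\phi\|_\infty\le t^{-1/4}$, stop and return the optimal policy of $\hat\phi$.

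## 7 SAMPLE COMPLEXITY ANALYSIS

The analysis rests on the stability of safe allocations. No lower bound on the transition probabilities is needed. Both results below are proved in Appendix C.

**Lemma 5.** *Let $n$ be safe for $\phi$, and let $\|\phi'-\phi\|_\infty\le\zeta\le1/(8H^2)$. Then every alternative MDP $\psi$ of $\phi$ satisfies*
$$\sum_xn_x\mathrm{KL}(\phi'_x\|\psi_x)\ge1-CN^2|n|\sqrt\zeta.$$

**Theorem 3.** *With a solver of ratio $\alpha\le\mathrm{poly}(N)$, Algorithm 1 is $(1+\varepsilon)^4\alpha$-competitive. It is efficient if the solver runs in polynomial time.*

Theorem 1(ii) follows from Theorems 2 and 3. Theorem 1(i) follows by using a solver of ratio $1+\varepsilon$, with no limit on its cost, and rescaling $\varepsilon$.

## 8 CONCLUSION

Under rETH, the trade-off suggested by Al Marjani and Proutiere exists. The best ratio attainable in polynomial time lies between $cH$ and $CH\log H$. It does not grow with the numbers of states and actions or with the inverse gaps.

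Several questions remain. We do not know whether the factor $\log H$ is needed. The hard MDPs have deterministic rewards and many states with a single action, and subclasses that exclude these features may have a smaller price. The polynomial threshold in Theorem 3 has high degree, so Algorithm 1 is not meant for moderate confidence levels.

## A Lower bound for efficient algorithms

### A.1 Proof of Lemma 1

Choose $\delta$ so that $L=\log(1/\delta)$ is polynomially bounded and at least $\max(\mathsf P,|\mathcal X|,4)$. Simulate the algorithm on $\phi$ for at most $4\alpha\bar TL$ rounds. Let $\mathcal E$ be the event that it stops in time and returns $\pi$. Let $\bar n_x$ be the expected number of samples of $x$ in this truncated run.

With polynomially many runs, estimate $\mathbb P_\phi(\mathcal E)$ within $0.1$ and each $\bar n_x$ within $1$. By Hoeffding's inequality, all estimates are this accurate with probability at least $1-\eta$. Assume that they are.

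If $T^*\le\bar T$, Markov's inequality gives $\mathbb P_\phi(\mathcal E)\ge3/4-\delta>0.7$. So if the estimate of $\mathbb P_\phi(\mathcal E)$ is below $0.6$, we correctly report $T^*>\bar T$.

Otherwise $\mathbb P_\phi(\mathcal E)\ge1/2$. Every alternative $\psi\in\Phi$ has $\mathbb P_\psi(\mathcal E)\le\delta$. The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) gives
$$\bar n\cdot k(\psi)\ge\mathrm{kl}\big(\mathbb P_\phi(\mathcal E),\mathbb P_\psi(\mathcal E)\big)\ge L/2-\log2\ge L/4.$$
This extends to alternatives outside $\Phi$. Mix their rewards, with weight $\theta\to0$, with the indicator of one of their optimal policies. That policy becomes uniquely optimal, and each $k_x$ grows by at most $-\log(1-\theta)$.

Return $n_x=4(\hat n_x+1)/L$, where $\hat n_x$ is the empirical mean estimating $\bar n_x$. This allocation is safe, and $|n|\le16\alpha\bar T+4\le20\alpha\bar T$. ∎

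### A.2 Proof of Lemma 2

Taking $U=J$ in the hypothesis shows that $AH^2\rho<1$. Put $\epsilon=1/400$ and $\theta=1/(AH)$. Let $n$ be $1/(\epsilon\rho)$ times the following weights:

- $1$ on the optimal root action, and $1$ on $\top$;
- $1/A$ on each challenger;
- $p(j)$ on relay $j$, and $1/(2|I|)$ on each leaf.

Then $|n|\le2000/\rho$. Let $n\cdot k(\psi)\le1$. We show that $\psi$ is not an alternative. Put $g=W^\pi_\psi/H$ and $h(r,y)=(1-r)/H+\gamma g(y)$. Both take values in $[0,1]$, and $g(x)=\mathbb E_{\psi_x}h$ at every state.

**Leaves and relays.** If $i$ is a leaf or $\top$, its outcome under $\psi$ is $(1,i)$ with probability $e^{-k_i}$. Hence $g(i)\le\gamma g(i)+k_i$, that is, $g(i)\le Hk_i$. With $\bar g(j)=\sum_i\mu(i,j)g(i)/p(j)$, we get
$$\mathbb E_p\bar g\le\epsilon H\rho,\qquad g(\top)\le\epsilon H\rho\le\theta,\qquad\mathbb E_pk_j\le\epsilon\rho.$$
Since $0\le h\le1$, inequality (2) gives $\mathbb E_{\psi_j}h\le2\mathbb E_jh+2k_j$. Therefore
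$$g(j)\le2\bar g(j)+2g(\top)+2k_j,\qquad\mathbb E_pg\le6\epsilon H\rho.$$

The set $U=\{\bar g>\theta\}$ has $p(U)\le AH^2\rho$ by Markov's inequality. The hypothesis gives
$$\mathbb E_p[\bar g\,1_U]=\frac1{2|I|}\sum_ig(i)K(U|i)\le\frac{\epsilon\rho}{10}+\frac\rho{20}.$$
On the relays, split $g=g_1+g_2$ with $g_1=\min(g,4\theta)$. Then $g_2\le2\bar g1_U+2k_j$, and so
$$\mathbb E_pg_2\le(0.1+3\epsilon)\rho,\qquad\mathbb E_pg_1^2\le24\epsilon\rho/A,\qquad\mathbb E_pg^2\le2\mathbb E_pg_1^2+2\mathbb E_pg_2\le\rho.$$

**The root.** Since $k_s\le\epsilon\rho$, inequality (2) gives $g(s)\le\gamma\mathbb E_pg+3\sqrt\epsilon\,\rho$.

For a challenger $z$, let $h_1$ equal $\rho+\gamma g_1$ on the support of $\phi_z$ and $0$ elsewhere. Then $0\le h_1\le h$ and $\mathbb E_zh_1^2\le2\rho^2+48\epsilon\rho/A\le3\rho/A$. Also $k_z\le\epsilon A\rho$. By (3),
$$\mathbb E_{\psi_z}h\ge\rho+\gamma\mathbb E_pg-\mathbb E_pg_2-2\sqrt{3\epsilon}\,\rho.$$
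Thus $-\mathrm{Adv}_\psi(z)/H=\mathbb E_{\psi_z}h-g(s)\ge(0.9-10\sqrt\epsilon)\rho>0$. ∎

### A.3 Proof of Lemma 3

Suppose that $b$ such leaves exist. Make each of them move to $\bot$ with probability $1/H$. This costs $k_i=\log(1/\gamma)\le2/H$. In the notation of A.2, it gives $g(i)=\gamma/(1+\gamma)\ge1/3$. On the relays, $g$ then vanishes outside $U$, and $\mathbb E_pg\ge\gamma b/(6|I|)\ge25\rho/6$.

Choose a challenger with $n_z\le|n|/A$, and move half of its probability at each point of $U$ to $\top$. This costs $k_z=p(U)\log2$. It gives
$$\mathrm{Adv}_\psi(z)/H=\tfrac\gamma2\,\mathbb E_pg-\rho\ge\rho/24>0.$$
So $\psi$ is an alternative MDP. But
$$n\cdot k(\psi)\le b\cdot\frac{2|n|}{|I|}\cdot\frac2H+\frac{|n|\rho}H=\frac{201\rho|n|}H<1,$$
which contradicts safety. ∎

### A.4 Technical lemma: counting cliques

Dinur (2007) gives a constant $\varepsilon_0>0$ and a polynomial-time map from 3SAT formulas with $m$ clauses to 3SAT formulas with $\kappa=m\,\mathrm{polylog}\,m$ clauses. The map preserves satisfiability. If the input is unsatisfiable, at most $\kappa'=(1-\varepsilon_0)\kappa$ output clauses can be satisfied together.

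Take the occurrences of literals in the output as vertices, and join two of them if they are compatible and lie in different clauses. This graph has at most $3\kappa$ vertices. Its clique number is $\kappa$ in the satisfiable case and at most $\kappa'$ otherwise. Put
$$\ell=\lceil\kappa^{3/4}\rceil,\qquad u_0=\binom\kappa\ell,\qquad b_0=\binom\kappa{2\ell}.$$
A *half* of a $2\ell$-set is a subset of size $\ell$. Throughout, $\kappa$ is large in terms of $\varepsilon_0$ and $H$.

**Lemma 6.** *Suppose that the clique number is at most $\kappa'$. Let $U$ be a family of at most $\kappa^3u_0$ sets of $\ell$ vertices. Let $\mathcal B$ be the family of $2\ell$-cliques with at least a fraction $\kappa^{-2}$ of their halves in $U$. Then $|\mathcal B|\le b_0e^{-\varepsilon_0\sqrt\kappa/2}$.*

*Proof.* Assume that $\mathcal B$ is nonempty. Let $r=\lceil\sqrt\ell\log\kappa\rceil$, and let $U'$ consist of the $\ell$-sets within $r$ swaps of a member of $U$. Then $|U'|\le(3\kappa)^{2r}|U|$.

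Fix a clique in $\mathcal B$, and let $D$ be the swap distance to $U$ of a random half of it. One swap changes $D$ by at most $1$. Exposing the $\ell$ elements one at a time, Azuma's inequality gives $\mathbb P(|D-\mathbb ED|\ge t)\le2e^{-t^2/(2\ell)}$. Since $\mathbb P(D=0)\ge\kappa^{-2}$, we have $\mathbb ED\le r/2$. Hence $\mathbb P(D>r)\le1/\kappa$.

Let $(Z_1,\dots,Z_{2\ell})$ be a uniform member of $\mathcal B$ in uniform order, and write $\mathrm{Ent}$ for Shannon entropy. Conditioning on whether the first $\ell$ vertices form a set in $U'$ gives
$$\mathrm{Ent}(Z_1,\dots,Z_\ell)\le\log2+\log(\ell!\,|U'|)+\frac{\ell\log(3\kappa)}\kappa\le\log(\ell!\,u_0)+o(\sqrt\kappa).$$

Let $h_t=\mathrm{Ent}(Z_{t+1}\mid Z_1,\dots,Z_t)$. Given the first $t$ vertices, $Z_{t+1}$ and $Z_{t+2}$ have the same law and are adjacent. Two independent vertices with a common law are adjacent with probability at most $1-1/\kappa'$ (Motzkin and Straus, 1965). By data processing,
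$$h_t-h_{t+1}=I(Z_{t+1};Z_{t+2}\mid Z_1,\dots,Z_t)\ge-\log(1-1/\kappa')\ge1/\kappa'.$$
So $h_{\ell+t}\le h_t-\ell/\kappa'$ for $t<\ell$. The chain rule gives
$$\log((2\ell)!\,|\mathcal B|)\le2\log(\ell!\,u_0)-\ell^2/\kappa'+o(\sqrt\kappa).$$
On the other hand,
$$\log((2\ell)!\,b_0)=2\log(\ell!\,u_0)-\sum_{t<\ell}\log\frac{\kappa-t}{\kappa-\ell-t}\ge2\log(\ell!\,u_0)-\frac{\ell^2}{\kappa-2\ell}.$$
Subtracting gives $\log(|\mathcal B|/b_0)\le-(\varepsilon_0-o(1))\sqrt\kappa$. ∎

### A.5 Proof of Theorem 1(iii)

Take $c=10^{-8}$, and suppose that an efficient $\alpha$-competitive algorithm exists with $\alpha=cH$. The information-theoretic lower bound forces $\alpha\ge1$. We decide which case holds for the graph of A.4.

**The procedure.** Put $b=\lceil b_0/\kappa^3\rceil$. Maintain a family $I_0$, which initially contains all $2\ell$-cliques. It has fewer than $2^\kappa$ members. While it is nonempty, run the following round.

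The *degree* of an $\ell$-set is the number of members of $I_0$ containing it. The positive degrees fall into at most $\kappa$ dyadic ranges. By the pigeonhole principle, there is a range $[d,2d)$ with the following property. If $J$ is the family of $\ell$-sets with degree in this range, and $I$ is the family of members of $I_0$ with at least a fraction $1/\kappa$ of their halves in $J$, then $|I|\ge|I_0|/\kappa$.

Let $K(\cdot|i)$ be uniform on the halves of $i$ in $J$. We have $K(j|i)\le\kappa/\binom{2\ell}\ell$ and $d|J|\le\binom{2\ell}\ell|I_0|$. Hence
$$\frac1{2|J|}\le p(j)\le\frac{2\kappa^2}{|J|}.$$
Set $\rho=b/(50|I|)$, $\bar p=2\kappa^2u_0/|J|$ and $A=\lceil H\bar p/\rho\rceil$.

- If $\rho>1/H$ or $\bar p<\rho$, delete $I$ from $I_0$.
- Otherwise, apply Lemma 1 to the MDP of Section 4.2, with $\bar T=2000/\rho$ and $\eta=\kappa^{-3}$. If it reports $T^*>\bar T$, halt and answer "satisfiable". If it returns $n$, delete from $I_0$ the leaves with $n_i\le2|n|/|I|$.

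Each completed round deletes at least half of $I$, so there are at most $2\kappa^2$ rounds. If $I_0$ becomes empty, answer "unsatisfiable". With probability $1-o(1)$, no call to Lemma 1 errs, and we assume this below.

**Satisfiable case.** Fix a $\kappa$-clique, and call its $b_0$ subsets of size $2\ell$ *planted*. In a given round, let $U$ consist of its $\ell$-subsets in $J$. Then $p(U)\le\bar p\le A\rho/H$, and each planted leaf has $K(U|i)=1$. The round deletes at most $Hb$ planted sets:

- If $\rho>1/H$, then $|I|<Hb$.
- If $\bar p<\rho$, the number of planted leaves is at most $2|I|p(U)<b$.
- Otherwise $|n|\le20\alpha\bar T\le H/(400\rho)$, and Lemma 3 applies.

Since $2\kappa^2Hb<b_0$, the family $I_0$ never becomes empty. The answer is "satisfiable".

**Unsatisfiable case.** Consider a round that calls Lemma 1. Then $A\le2H\bar p/\rho$. If $p(U)\le AH^2\rho$, it follows that
$$|U|\le2|J|\,p(U)\le8H^3\kappa^2u_0\le\kappa^3u_0.$$
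A leaf with $K(U|i)>1/(10H)$ has at least a fraction $1/(10H\kappa)\ge\kappa^{-2}$ of its halves in $U$. By Lemma 6, the number of such leaves is at most $b_0e^{-\varepsilon_0\sqrt\kappa/2}\le b/500=\rho|I|/10$. Lemma 2 gives $T^*\le\bar T$. So no round halts, and the answer is "unsatisfiable".

**Running time.** The numbers $|I_0|$, $|J|$, $A$ and $1/\rho$ are all $\exp(O(\ell\log\kappa))$, and $\Delta_{\min}=H\rho$. The total time is $\exp(O(\kappa^{3/4}\log\kappa))=2^{o(m)}$. This contradicts rETH. ∎

## B Approximation of $T^*(\phi)$

Mixing a law $\psi_x$ with another law, given weight $\theta$, increases $k_x$ by at most $-\log(1-\theta)$. We use this repeatedly.

### B.1 Proof of Lemma 4

Let $x$ be a pair at state $y$, and let $\mu=\mathbb E_xe^{\lambda_x}$. Put
$$\psi_x=(1-\theta)\,\frac{e^{\lambda_x}\phi_x}\mu+\theta\,\delta_{(1,y)},\qquad\frac1{1-\theta}=1+H\Big(\frac1\mu-1\Big).$$
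For a policy that uses $x$, the Bellman equation for the costs at $y$ reads
$$(1-\theta\gamma)W_\psi(y)=\frac{1-\theta}\mu\,\mathbb E_x\big[e^{\lambda_x}(1-r+\gamma W_\psi(y'))\big].$$
The choice of $\theta$ gives $1-\theta\gamma=(1-\theta)/\mu$. So this is the equation that defines $W_\lambda$.

Bernoulli's inequality gives $1/(1-\theta)\le\mu^{-H}$, and Jensen's gives $\log(1/\mu)\le k_x(\lambda)$. Hence
$$k_x(\psi)\le k_x(\lambda)+(H-1)\log(1/\mu)\le Hk_x(\lambda).\qquad∎$$

### B.2 First technical lemmas: small perturbations

Fix a model $\psi$ with finite $k=k(\psi)$. Let $u=V^\pi_\psi-V$ and $\bar u=\|u\|_\infty$. Regard $\gamma u$ as a function of the outcome through the next state, and put
$$e_x=(\psi_x-\phi_x)(\gamma u),\qquad\xi_x=(\psi_x-\phi_x)f+e_x,\qquad v_x=\mathrm{Var}_x(\gamma u).$$
The Bellman equations give
$$u=G\xi,\qquad\mathrm{Adv}_\psi(z)=-\Delta_z+d^z\cdot\xi.\tag{7}$$
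At a state $x$ we have $\gamma P_xu=u(x)-\xi_x$. Hence
$$v_x\le\gamma P_xu^2-u(x)^2+2|u(x)\xi_x|,\qquad\text{and so}\qquad Gv\le2G|u\xi|.\tag{8}$$
By (2), every pair satisfies
$$|e_x|\le2\sqrt{k_xv_x}+2\bar uk_x,\qquad|\xi_x|\le2\sigma_x\sqrt{k_x}+Rk_x+|e_x|.\tag{9}$$

**Lemma 7.** *(a) We have $G\sigma^2\le2RB$, and hence $|\omega^s|\le3RH$.*

*(b) If $Gk\le10^{-6}$ at every state, then*
$$\bar u\le0.004\sqrt{RB},\qquad(G|u\xi|)(s)\le10B\,\omega^s\cdot k,\qquad|e_x|\le v_x/B+2Bk_x.$$

*Proof.* (a) Exchanging rewards and costs if necessary, assume $B=R+\min V$. Then $V\le B$. Let $\tilde V=V-\min V$. The variable $r+\gamma\tilde V(y)$ has mean at least $\tilde V(x)$ and square at most $2Rr+\gamma\tilde V(y)^2$. So
$$\sigma_x^2\le2R\,\mathbb E_xr+\gamma P_x\tilde V^2-\tilde V(x)^2.$$
Applying $G$ gives $G\sigma^2\le2RV\le2RB$.

(b) Let $X=\|G|\xi|\|_\infty\ge\bar u$. By (8), $Gv\le2X^2$. By (9) and Cauchy–Schwarz,
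$$G|\xi|\le2\sqrt{Gk}\,\big(\sqrt{2RB}+\sqrt2X\big)+(R+2X)\,Gk\le3\sqrt{Gk}\,\big(\sqrt{RB}+X\big).$$
Taking the maximum gives $X\le0.004\sqrt{RB}$. Substituting back gives $|u|\le4\sqrt{RB\,Gk}$ at every state. With (9) and the inequality $2ab\le a^2+b^2$, we get
$$|u\xi|\le2|u|\sigma\sqrt k+2\bar u\sqrt{kv}+\bar u(R+2\bar u)k\le4\sigma^2Gk+5RBk+v/4.$$
Apply $G$ and use (8) to obtain the second bound. The third follows from (9). ∎

**Lemma 8.** *Suppose that $Gk\le10^{-6}$ at every state, and let $\Sigma=\sum_x|d^z_x|\sigma_x\sqrt{k_x}$. Then*
$$\sum_x|d^z_xe_x|\le\Sigma/10+50\,h^z\cdot k.$$

*Proof.* Drop the index $z$. Play $z$ at time $0$ and follow $\pi$ afterwards, under $\phi$. Let $\tau_s\ge1$ be the first return time to $s$, so that $\beta=1-\mathbb E\gamma^{\tau_s}$. Let $\nu_x$ be the expected discounted number of visits to state $x$ at times $1\le t<\tau_s$. The strong Markov property gives $d=\nu-\beta G_{s\cdot}$ on $\mathcal S$. Telescoping gives
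$$\gamma P_zu^2+\sum_{x\in\mathcal S}\nu_x\big(\gamma P_xu^2-u(x)^2\big)=(1-\beta)u(s)^2.$$
Combine this with (8) and with $v_z\le\gamma P_zu^2-(\gamma P_zu)^2$:
$$v_z+\sum_{x\in\mathcal S}\nu_xv_x\le u(s)^2-(\gamma P_zu)^2+2\sum_{x\in\mathcal S}\nu_x|u(x)\xi_x|.$$

Let $\Xi=\sum_x|d_x\xi_x|$ and $Y=\beta\,(G|u\xi|)(s)$. Since $\gamma P_zu-u(s)=\sum_{x\in\mathcal S}d_x\xi_x$, the difference of squares is at most $2\bar u\,\Xi$. Since $\nu_x\le|d_x|+\beta G_{sx}$, the last term is at most $2\bar u\,\Xi+2Y$. Also $|d_x|\le\nu_x+\beta G_{sx}$, and $\beta(Gv)(s)\le2Y$ by (8). Therefore
$$\mathcal V:=\frac1B\sum_x|d_x|v_x\le\frac{4\bar u\,\Xi+4Y}B\le0.016\,\Xi+40\beta\,\omega^s\cdot k.$$

Put $D=B\sum_x|d_x|k_x$. By (9) and Lemma 7, $\Xi\le2\Sigma+\mathcal V+3D$. Hence $\mathcal V\le\Sigma/10+D+41\beta\,\omega^s\cdot k$. Finally, $\sum_x|d_xe_x|\le\mathcal V+2D$ by Lemma 7. ∎

### B.3 Proof of Proposition 1

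Let $n$ be feasible and $n\cdot k(\psi)\le1$. All entries of $k$ are finite, because $n$ is positive. Under (P2) or (P3) we also have $Gk\le H\sum_{x\in\mathcal S}k_x\le10^{-6}$. We show that $\psi$ is not an alternative.

**(P3).** Cauchy–Schwarz gives $\Sigma\le\Delta_z/3$, and $h^z\cdot k\le\Delta_z/200$. By (7), (9) and Lemma 8,
$$\mathrm{Adv}_\psi(z)\le-\Delta_z+2.1\,\Sigma+51\,h^z\cdot k<0.$$

**(P1) and (P2).** Let $\lambda_x=\log(\psi_x/\phi_x)$ on the support of $\phi_x$. This is a tilt with $k(\lambda)=k$. Dropping paths that leave the supports only lowers costs, so $W^{\pi_z}_\lambda\le W^{\pi_z}_\psi$. By (6) and (1), it is enough to prove
$$W^\pi_\psi(s)\le\Lambda_s(\lambda)+b^s\cdot k.\tag{10}$$

For (P1), apply the tangent bound (5) to the rewards in place of the costs:
$$V^\pi_\psi(s)\ge V(s)+\sum_xG_{sx}\mathbb E_x[f\lambda_x].$$
Since $f=H-w$, this is (10).

For (P2), the condition $\min W<R$ gives $w\le2R$ and $B\le2R$. Using $e^\lambda-1\ge\lambda$,
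$$(\psi_x-\phi_x)w=-(\psi_x-\phi_x)(2R-w)\le-\mathbb E_x[(2R-w)\lambda_x]=\mathbb E_x[w\lambda_x]+2Rk_x.$$
By (7), $W^\pi_\psi(s)-W(s)=\sum_xG_{sx}\big((\psi_x-\phi_x)w-e_x\big)$. By (8) and Lemma 7, $(G|e|)(s)\le24\,\omega^s\cdot k$. Together with $R(Gk)(s)\le\omega^s\cdot k$, these give (10). ∎

### B.4 Second technical lemma: closing a small gap

Replacing each law of a model by the product of its marginals preserves all values. By data processing, it at most doubles each $k_x$. Doubling a nearly optimal safe allocation therefore gives a vector $m$ with $|m|\le3T^*$ and
$$m\cdot k(\psi)\ge1\qquad\text{for every alternative model }\psi.\tag{11}$$
The vector $m$ is used only in the analysis.

Mix any pair with a self-loop of weight $1-1/(4H)$. This costs at most $\log(4H)$. Under any policy that uses the pair, the value of its state is then at most $H/4$ if the loop pays $0$, and at least $3H/4$ if it pays $1$. We call this *pinning* the pair.

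Pinning $z$ high and $(s,\pi(s))$ low produces an alternative. So $(m_s+m_z)\log(4H)\ge1$. Put
$$M_s=\log(4H)\sum_{a\in\mathcal A_s}m_{(s,a)},\qquad M=\sum_sM_s\le3T^*\log(4H).$$
For every $z=(s,a)$ we then have
$$M\ge M_s\ge\max(1,\ m_s+m_z).\tag{12}$$

**Lemma 9.** *Let $\psi$ be a model, and let $R_\psi=1+\max V^\pi_\psi-\min V^\pi_\psi$. Suppose that $V^{\pi_z}_\psi(s)\ge V^\pi_\psi(s)-\eta$, where $0<\eta\le R_\psi/10$. Then*
$$m\cdot k(\psi)+10M_s\eta/R_\psi\ge1.$$

*Proof.* If $\mathrm{Adv}_\psi(z)>0$, use (11). Otherwise (1) gives $-\eta\le\mathrm{Adv}_\psi(z)\le0$. The two numbers
$$1+\gamma\max V^\pi_\psi-Q^\pi_\psi(z)\qquad\text{and}\qquad V^\pi_\psi(s)-\gamma\min V^\pi_\psi$$
have sum at least $R_\psi/2$. Let $\theta=5\eta/R_\psi\le1/2$.

If the first number is at least $R_\psi/4$, mix $\psi_z$ with the outcome $(1,\arg\max V^\pi_\psi)$, given weight $\theta$. The advantage of $z$ rises by more than $\eta$.

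Otherwise, mix $\psi_s$ with the outcome $(0,\arg\min V^\pi_\psi)$, given weight $\theta$. Then $V^\pi(s)$ falls by more than $\eta$, while $V^{\pi_z}$ is unchanged.

In both cases we obtain an alternative, and $m\cdot k$ grows by at most $2\theta M_s$. Apply (11). ∎

### B.5 Proof of Proposition 2

We construct $n^\circ$ of size $O(HM)$. The constraints $n_x\ge1/|\mathcal X|$ add at most $1\le M$ to the size, so we omit them. Note that $\eta_0\le10^{-3}/M$.

**Case 1: $S\ge10^4M$.** We use (P1) and
$$n^\circ=4Hm+10^3\sum_sM_sG_{s\cdot}.$$
Suppose that a tilt has $n^\circ\cdot k(\lambda)\le1$ and $F_z(\lambda)\le\eta_0$. By (5), the model $\psi$ of Lemma 4 satisfies
$$m\cdot k(\psi)\le1/4,\qquad V^\pi_\psi(s)-V^{\pi_z}_\psi(s)\le\eta_0+b^s\cdot k(\lambda)\le0.002\,H/M_s.$$
We widen its range of values so that Lemma 9 applies. By averaging, some state $y_0\ne s$ has
$$m_{y_0}+\sum_xm_xP_x(y_0)\le\frac{8|m|}S,\qquad G^\pi_\psi(s,y_0)+G^{\pi_z}_\psi(s,y_0)\le\frac{8H}S.$$
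Indeed, each inequality fails at no more than $S/4$ states.

Let $q$ be the next-state law of $y_0$ under $\psi$. Let $q'$ be $q$ conditioned on leaving $y_0$, or any law on the other states if $q(y_0)=1$. Build $\psi'$ from $\psi$ as follows.

- At every pair other than $y_0$, a move to $y_0$ is kept with probability $1/H$. Otherwise the next state is redrawn from $q'$.
- Pin $y_0$ low if $V^\pi_\psi(s)\ge H/2$, and high otherwise.

The first change costs at most $P_x(y_0)\log H$ at pair $x$. So $m\cdot k$ grows by at most $8M/S\le1/4$ in total.

Let $V'$ be the value of either $\pi$ or $\pi_z$ in $\psi'$. Define $\tilde V=V'$ away from $y_0$, and
$$\tilde V(y_0)=V'(y_0)/H+(1-1/H)\,q'V'.$$
Then $\tilde V$ satisfies the Bellman equations of that policy in $\psi$ at every state except $y_0$. At $y_0$ the residual is
$$\big(\mathbb E_{\psi_{y_0}}r-\tilde V(y_0)/H\big)+\gamma(1-q(y_0))\big(q'V'-\tilde V(y_0)\big),$$
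and each of its two terms has absolute value at most $1$. Passing from $\psi$ to $\psi'$ therefore moves the two values at $s$ by at most $16H/S$ in total.

It follows that $R_{\psi'}\ge H/5$, and that Lemma 9 applies to $\psi'$ with $\eta=0.004\,H/M_s$. It gives $1/2+1/5\ge1$, a contradiction.

**Case 2: $S<10^4M$ and $\min W<R$.** We use (P2) and
$$n^\circ=4Hm+10^6H\,1_{\mathcal S}+\frac{10^3}R\sum_sM_sb^s.$$
Its size is $O(HM)$ by Lemma 7(a). Suppose that a tilt has $n^\circ\cdot k(\lambda)\le1$ and $F_z(\lambda)\le\eta_0$. As before, the model $\psi$ of Lemma 4 satisfies
$$m\cdot k(\psi)\le1/4,\qquad V^\pi_\psi(s)-V^{\pi_z}_\psi(s)\le0.002\,R/M_s.$$

To bound $R_\psi$, adjoin to $\phi$ an unreachable absorbing state $\top$ that pays $1$. In the enlarged MDP, the parameters corresponding to $R$ and $B$ are both at most $2R$. Sending the missing mass of $\lambda$ to the outcome $(1,\top)$ gives a model with divergences $k(\lambda)$ and costs $W^\pi_\lambda$. Since $Gk(\lambda)\le10^{-6}$, Lemma 7(b) gives $\|W^\pi_\lambda-W\|_\infty\le0.008R$.

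Hence $R_\psi\ge R/2$. Lemma 9 gives $1/4+0.04\ge1$, a contradiction.

**Case 3: $S<10^4M$ and $\min W\ge R$.** We use (P3). Let
$$\bar n=m+10^6H\,1_{\mathcal S}+200\max_zh^z/\Delta_z,$$
where the maximum is entrywise. We show that $81\bar n$ is feasible and that $|\bar n|=O(HM)$.

*Feasibility.* Fix $z$, and suppose that $\varsigma^2=\sum_x(d^z_x)^2\sigma_x^2/\bar n_x$ exceeds $9\Delta_z^2$. Put
$$t_x=\frac{2\Delta_zd^z_x}{\varsigma^2\bar n_x},\qquad\psi_x=\big(1+t_x(f-\mathbb E_xf)\big)\phi_x.$$
Since $\bar n_x\ge200B|d^z_x|/\Delta_z$, we have $|t_x|R\le1/2$. So $\psi$ is a model with $k_x\le t_x^2\sigma_x^2$, and $\bar n\cdot k\le4\Delta_z^2/\varsigma^2<1$. Moreover,
$$\sum_xd^z_x(\psi_x-\phi_x)f=2\Delta_z,\qquad\Sigma\le2\Delta_z.$$
By (7) and Lemma 8, $\mathrm{Adv}_\psi(z)\ge(1-0.2-0.25)\Delta_z>0$. This contradicts (11). Hence $\varsigma^2\le9\Delta_z^2$, and $81\bar n$ is feasible.

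*Size.* We claim that for every $z=(s,a)$ and every state $x$,
$$\frac{\beta_zR}{\Delta_z}\le10M_s,\qquad\frac{W(s)}{\Delta_z}\le Hm_z,\qquad\frac{(d^z_x)_+W(x)+(d^z_x)_-V(x)}{\Delta_z}\le3H(1+m_x).\tag{13}$$

For the first bound, apply Lemma 9 to $\phi$ with $\eta=\Delta_z/\beta_z$. If $\eta>R/10$, use $M_s\ge1$ instead.

For the second, mix $\phi_z$ with the outcome $(1,s)$, given weight $\theta$. The advantage becomes $\theta W(s)/H-(1-\theta)\Delta_z$. By (11), $m_z\log(1+H\Delta_z/W(s))\ge1$, which implies the bound.

For the third, suppose first that $d^z_x>0$, and put $t=3\Delta_z/(d^z_xW(x))$. If $t>1/H$, the bound holds. Otherwise apply Lemma 4 to the tilt that equals $-\log(1+t)$ at $x$ and $0$ elsewhere. The new costs satisfy
$$W'=W-tW'(x)G_{\cdot x},\qquad W'(x)=\frac{W(x)}{1+tG_{xx}}\ge\frac{W(x)}2.$$
The advantage of $z$ rises by $td^z_xW'(x)>\Delta_z$. So (11) gives $m_xHt\ge1$, as required. If $d^z_x<0$, use the same argument with self-loops that pay $0$ and with $V$ in place of $W$. This proves (13).

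In the present case, $B\le2W(x)$ and $B\le R+V(x)$ at every state. Also $R(d^z_x)_-\le R\beta_zG_{sx}\le\beta_z\omega^s_x$, by the decomposition of $d^z$ in the proof of Lemma 8. So (13) gives
$$\frac{h^z_z}{\Delta_z}\le2Hm_z,\qquad\frac{h^z_x}{\Delta_z}\le6H(1+m_x)+\frac{20M_s}R\,\omega^s_x\quad(x\in\mathcal S).$$
Bound the maximum over $s$ by the sum, and use $|\omega^s|\le3RH$. This gives $|\bar n|=O(H(S+M))=O(HM)$. ∎

### B.6 Proof of Theorem 2

The data of the three programs are rational. They are computed by solving the MDP and some linear systems. By (4), we can choose an admissible $\eta_0$ of polynomial bit length. We use the ellipsoid method (Grötschel et al., 1988) at two levels.

**Testing an allocation.** The constraints of (P3) are explicit, convex and preserved when $n$ increases. For (P1) and (P2), fix $n$ with all $n_x\ge1/|\mathcal X|$, and consider the convex set of tilts with $n\cdot k(\lambda)\le1$.

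This set contains the cube with coordinates in $[-1/|n|,0]$. Let $p_{\min}$ be the least positive outcome probability of $\phi$. Every coordinate of a point in the set is at most $\log(1/p_{\min})$. Since $k_x\le|\mathcal X|$, it is also at least $-(|\mathcal X|+\log(1/p_{\min}))/p_{\min}$. The inner and outer radii thus have polynomial bit length.

On this set $F_z$ is convex and its gradient is bounded by a polynomial in $N$. Its value and gradient can be computed to any precision by solving linear systems. Minimizing each $F_z$ to accuracy $\eta_0/4$ therefore takes polynomial time. It either certifies (6), or finds a tilt with $n\cdot k(\lambda)\le1$ and $F_z(\lambda)\le\eta_0$. In the second case, for the program given by Proposition 2, every $n'\ge n^\circ$ satisfies $n'\cdot k(\lambda)>1$. This is a cutting plane.

**Finding an allocation.** For $t=1,2,4,\dots$, run the ellipsoid method for each applicable program on the region $|n|\le t$, for polynomially many steps. Return the first allocation that is certified feasible. It is safe by Proposition 1.

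Once $t\ge|n^\circ|+1$, no cut for the program of Proposition 2 removes any part of the cube $n^\circ+[0,1/|\mathcal X|]^{\mathcal X}$. By the volume argument, the method then certifies some allocation in polynomially many steps. The output has size at most $2(|n^\circ|+1)=O(HM)=O(H\log H)\,T^*$. ∎

## C Sample complexity of Algorithm 1

### C.1 Proof of Lemma 5

Let $\mathrm{Adv}_\psi(z)>0$. Mix every reward and transition law of $\psi$ with the uniform law, given weight $\zeta$. The advantage $a$ of $z$ now exceeds $-\theta$, where $\theta=4H^2\zeta\le1/2$.

Next mix the reward laws, with weight $\theta$, with the reward that is $1$ at $z$ and $0$ elsewhere. Advantages are linear in the mean rewards, so that of $z$ becomes $(1-\theta)a+\theta>0$. The resulting MDP $\psi'$ is an alternative, and $n\cdot k(\psi')\ge1$.

Each reward or transition probability of $\psi'$ is at least $(1-\theta)(1-\zeta)$ times that of $\psi$. Hence
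$$\mathrm{KL}(\phi'_x\|\psi'_x)\le\mathrm{KL}(\phi'_x\|\psi_x)+CH^2\zeta.$$
Each of these probabilities is also at least $\zeta/(2N)$. Comparing entropies and cross-entropies term by term gives
$$k_x(\psi')\le\mathrm{KL}(\phi'_x\|\psi'_x)+N\zeta\log(1/\zeta)+N\zeta\log(2N/\zeta).$$
The error terms add up to at most $CN^2\sqrt\zeta$. Multiply by $n_x$ and sum. ∎

### C.2 Proof of Theorem 3

**Correctness.** Consider a phase with parameter $t$, and condition on $\hat\phi$. If the phase returns a wrong policy, the true MDP $\phi$ is an alternative of $\hat\phi$. Lemma 5 with $\zeta=t^{-1/4}$ and the choice of $t_0$ give
$$\sum_xn'_x\mathrm{KL}(\tilde\phi_x\|\phi_x)\ge(1+\varepsilon)t^2\big(1-CN^2t^{-1/16}\big)\ge(1+\varepsilon/2)t^2.$$
There are at most $t^{3N^2}\le e^{\varepsilon t^2/2}$ possible values of $\tilde\phi$. By the method of types, each has probability at most $\exp\big(-\sum_xn'_x\mathrm{KL}(\tilde\phi_x\|\phi_x)\big)$. So phase $j$ errs with probability at most $e^{-t_j^2}\le\delta e^{-4^j}$. These bounds sum to less than $\delta$.

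**Sample complexity.** Call a phase *good* if each empirical MDP that it forms is within $t^{-1/4}/2$ of $\phi$. By Hoeffding's inequality, a phase is good with probability at least $1-4N^2e^{-\sqrt t/2}$.

Suppose that $t$ exceeds a suitable polynomial in $N$, $1/\Delta_{\min}$ and $1/\varepsilon$. In a good phase, $\hat\phi$ then has the unique optimal policy $\pi$, so it has the same alternatives as $\phi$. By Lemma 5 and (4), $T^*(\hat\phi)\le(1+\varepsilon)T^*(\phi)$. Hence
$$|n|\le(1+\varepsilon)\alpha T^*(\phi)\le t^{1/16},$$
and the algorithm stops in this phase. In particular, it stops almost surely for every $\delta$.

Now let $L=\log(1/\delta)$ exceed a large enough polynomial. Then the previous paragraph applies to every phase, and $t_0^2\le(1+\varepsilon)L$. A good first phase uses at most $(1+\varepsilon)^2\alpha T^*t_0^2+3Nt_0$ samples. Any phase uses at most $t^3$ samples, and phase $j+1$ is reached only if phase $j$ is not good. Therefore
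$$\mathbb E_\phi[\tau]\le(1+\varepsilon)^3\alpha T^*L+3Nt_0+\sum_{j\ge0}4N^2e^{-\sqrt{t_j}/2}\big(t_j^3+t_{j+1}^3\big).$$
The last sum is at most $1$. By (12), $T^*\ge1/(3\log(4H))$. So for polynomially large $L$, the right-hand side is at most $(1+\varepsilon)^4\alpha T^*L$.

**Efficiency.** Each phase calls the solver at most once, on an MDP whose bit size is polynomial in $N$ and $\log t$. All other operations are elementary. ∎

### C.3 Arbitrary reward distributions

Suppose that all reward laws on $[0,1]$ are allowed. In a phase with parameter $t$, round each reward at random to a neighbouring multiple of $1/D$, preserving its mean, where $D=\lceil t^{1/64}\rceil$. This produces samples from an MDP $\phi^D$ with a finite reward set and the same values as $\phi$.

Let $\psi$ be an alternative of $\phi^D$. Pass its rewards through the conditional law, under $\phi$, of the true reward given the rounded one. Grid points of probability zero are left in place. By data processing, the divergences from $\phi$ to the result are at most those from $\phi^D$ to $\psi$. Mean rewards move by at most $1/D$, so advantages move by at most $2H/D$.

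The second mixing step of C.1, with $\theta=2H/D$, restores an alternative. Hence $T^*(\phi^D)\le(1+\varepsilon)T^*(\phi)$ once $D$ is polynomially large.

The proof in C.2 now applies with $N+D$ in place of $N$, since $(N+D)^2t^{-1/16}=O(N^2t^{-1/32})$. It suffices to raise the exponent in the definition of $t_0$ from $16$ to $32$. Parts (i) and (ii) of Theorem 1 therefore hold for arbitrary reward distributions on $[0,1]$. ∎
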